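\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newenvironment{pf}{{\noindent\it Proof:}}{\hfill $\blacksquare$\par}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cs}{\widehat{\mathcal{C}}}
\newcommand{\Cl}{\widehat{\mathcal{C}}_{\rm lin}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\In}{{\rm In}}
\newcommand{\Out}{{\rm Out}}
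\newcommand{\tail}{{\rm tail}}
\newcommand{\Hom}{{\rm Hom}}
\newcommand{\TC}{{\rm TC}}

\begin{document}

\title{When linear codes suffice for securely computing a sum, and a secure computing capacity determined by Kakeya sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sink in a directed acyclic network must compute a linear target function over $\F_q$ with zero error. A wiretapper who reads any $r$ edges must learn nothing about a linear security function, and only the sources have randomness. When the target is the sum, we determine all security functions for which linear codes achieve the secure computing capacity on every network and at every security level. Up to a change of basis, they are a single partial sum of the messages and a pair of complementary partial sums. For these functions we give the capacity of every network by a cut formula. This includes source security with two sources. For every other linear security function, over every finite field, we construct a network on which a nonlinear code beats all vector linear codes. We then show that the capacity can depend on a problem in additive combinatorics. For each prime power $q\geq3$ we give one network, with a vector linear target and a scalar linear security function, whose capacity is exactly $1/(q\log_q\kappa_q-1)$. Here $\kappa_q$ is the exponential growth rate of the smallest Kakeya sets in $\F_q^n$. For $q=3$ the network has nine nodes and the target is the sum of three messages.
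\end{abstract}

\begin{IEEEkeywords}
Secure network function computation; vector linear security function; capacity; nonlinear codes; Kakeya sets
\end{IEEEkeywords}

\section{Introduction}

In network function computation, a sink evaluates a \emph{target function} of messages that are generated at several sources and coded through a network \cite{AFKZ}. Guang, Bai and Yeung \cite{GBY} added a wiretapper in the style of secure network coding \cite{CaiYeung}. The wiretapper reads any $r$ edges and must learn nothing about a \emph{security function} of the messages. The main problem is to find the secure computing capacity.

Most work concerns the sum over a finite field, whose capacity without a wiretapper is the smallest min-cut $C_{\min}$ between a source and the sink. For \emph{source security}, where all messages are protected, linear codes of rate $C_{\min}-r$ and a cut-set upper bound were given in \cite{GBY}, and a further upper bound in \cite{XGL}. Bai, Guang and Yeung \cite{BGY} obtained similar bounds when only the sum is protected. Xu, Chen and Ge \cite{XCG} let both functions be vector linear. They proved two upper bounds and extended the construction of rate $C_{\min}-r$ to the sum with any vector linear security function. Zhou and Fu \cite{ZF} gave an upper bound for general functions and further linear constructions.

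In these works the upper and lower bounds meet only in special cases, and the general constructions are linear. The authors of \cite{XCG} ask for tighter bounds and for codes built on different ideas. Their model also suggests a sharper question. With the security function as a parameter, one can ask \emph{for which security functions} linear codes are optimal on all networks, and what governs the capacity for the others. We answer the first part for the sum, and give an exact instance of the second.

Our contributions are as follows. Throughout, decoding has zero error, secrecy is perfect, and keys are generated only at the sources.
\begin{enumerate}
\item Call a security function a \emph{block function} if it is equivalent to one partial sum $\sum_{i\in T}x_i$, or to the pair $(\sum_{i\in T}x_i,\sum_{i\notin T}x_i)$. For the sum target and a block security function, we determine the capacity of every network at every security level, and show that a linear code attains it (Theorem~\ref{thm:block}). In particular, this solves the source security problem of \cite{GBY} for two sources.
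\item For the sum target and \emph{every} other linear security function, over every finite field, some network has a capacity strictly above that of vector linear codes (Theorem~\ref{thm:dichotomy}). The network depends on the field and on the function. Thus linear codes already fail for source security with three sources. They also fail with two sources when $x_1+\lambda x_2$ is protected and $\lambda\notin\{0,1\}$.
\item For each prime power $q\ge3$, one explicit instance of the model of \cite{XCG} has capacity $1/(q\log_q\kappa_q-1)$, where $\kappa_q$ is the growth rate of the smallest Kakeya sets in $\F_q^n$ (Theorem~\ref{thm:kakeya}). Finding $\kappa_q$ was posed as an open problem in \cite{KLSS}, with $q=3$ singled out. For $q=3$ our instance computes $x_0+x_1+x_2$ and hides $x_1-x_0$ on nine nodes.
\end{enumerate}

Several tools come from elsewhere. The converse in Theorem~\ref{thm:block} adapts the dependence balance argument of \cite{HW} and the related bounds for key agreement \cite{Maurer,AC}. Its direct part combines generic network codes \cite{KM} with the theory of noncommutative rank \cite{FR,IQS}; see also \cite{HH} for its formulation on subspace lattices. One of our two separations uses a change of characteristic, as Dougherty, Freiling and Zeger \cite{DFZ} did for ordinary network coding. The other uses simplices with more differences than sums, as in \cite{HRY}. Lemma~\ref{lem:cover} is a fixed-length form of the rejection sampling idea of \cite{HJMR}. Lemma~\ref{lem:line} passes from entropies to sets by the method of types, as is usual for arithmetic Kakeya problems \cite{GR}.

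\emph{Organization.} Section~\ref{sec:model} gives the model and the results that we quote. Section~\ref{sec:block} treats block functions, and Section~\ref{sec:nonlinear} treats all other security functions. Section~\ref{sec:kakeya} proves the Kakeya formula. Section~\ref{sec:conclusion} concludes.

\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The column space of a matrix $\bG$ is $\spn{\bG}$. The indicator vector of a set $T$ is $\one_T$, and $\one$ is the all-one vector. Entropies are in base $q$.

\section{System model and related results}\label{sec:model}

\subsection{The model}

We use the model of \cite{GBY,XCG}. A network $\cN$ is a finite directed acyclic graph in which parallel edges are allowed. Its sources $\sigma_1,\dots,\sigma_s$ have no incoming edges, and we identify their set $S$ with $[s]$. Its sink $\gamma$ has no outgoing edges and is reachable from every node. The target and security functions are $f(\bx)=\bx\bF$ and $g(\bx)=\bx\bG$ for $\bx\in\F_q^s$, where $\bG$ has full column rank $d\geq1$.

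In an $(\ell,n)$ code, $\sigma_i$ holds $X_i=(M_i,K_i)$. The message $M_i$ is uniform on $\F_q^\ell$, the key $K_i$ is uniform on some finite set, and all messages and keys are independent. Each edge $e$ carries a symbol $Y_e\in\F_q^n$. It is a function of $X_i$ if $e$ leaves $\sigma_i$, and otherwise a function of the symbols entering $\tail(e)$. We apply $f$ and $g$ to $M=(M_1,\dots,M_s)$ coordinate by coordinate, and write $\bb\cdot M=\sum_ib_iM_i$. The code is \emph{admissible} if the sink always recovers $f(M)$ and
\[
I(g(M);Y_W)=0\quad\text{for every edge set $W$ with $|W|\leq r$}.
\]
The capacity $\Cs(\cN,f,g,r)$ is the supremum of $\ell/n$ over admissible codes, or $0$ if there are none. It depends on $g$ only through $\spn{\bG}$.

A code is \emph{linear} if its keys are vectors over $\F_q$ and its encoding functions are $\F_q$-linear. All block lengths are allowed. The corresponding supremum is $\Cl(\cN,f,g,r)$. We omit the arguments of $\Cs$ and $\Cl$ when they are clear.

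In Sections~\ref{sec:block} and \ref{sec:nonlinear} the target is the sum $f(\bx)=x_1+\dots+x_s$. Any scalar linear target with nonzero coefficients reduces to it by rescaling the messages.

\subsection{Related results}

Let $C_S$ be the size of a minimum cut separating $\gamma$ from all sources. For the sum target,
\begin{equation}\label{eq:known}
\Cs\leq C_{\min},\qquad\text{and}\qquad \Cs\leq (C_S-r)^+\ \text{ if }\one\in\spn{\bG}.
\end{equation}
The first bound follows by fixing all keys and all messages but one. The second holds because the sum is a function of the symbols on a global cut and is independent of any $r$ of them \cite{BGY}.

Let $\K$ be the algebraic closure of $\F_q$. We need the following characterization of full noncommutative rank.

\begin{lem}[\cite{FR,IQS}]\label{lem:nc}
Let $\phi_1,\dots,\phi_m$ be linear maps between two finite-dimensional $\K$-spaces. Suppose that $\dim\sum_j\phi_j(V)\geq\dim V$ for every subspace $V$ of the domain. Then $\sum_j\phi_j\otimes\mathbf{T}_j$ is injective for some $t\geq1$ and some $t\times t$ matrices $\mathbf{T}_j$ over $\K$.
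\end{lem}

A \emph{Kakeya set} in $\F_q^n$ contains a line $\{u+av:a\in\F_q\}$ for every $v\in\F_q^n$. Let $k_q(n)$ be the smallest size of such a set. Products of Kakeya sets are Kakeya sets, so
\[
\kappa_q\triangleq\lim_{n\to\infty}k_q(n)^{1/n}=\inf_n k_q(n)^{1/n}.
\]
For $q\geq3$ it is known that $q/(2-1/q)\leq\kappa_q\leq q/2^{2/q}$; see \cite{DKSS} and \cite[Theorems 1 and 8]{KLSS}. To our knowledge, $\kappa_q$ has not been determined for any $q\geq3$.

\section{The capacity for block security functions}\label{sec:block}

\begin{dfn}
The function $g$ is a \emph{block function} if $\spn{\bG}=\spn{\one_T}$ with $\emptyset\neq T\subseteq S$, or $\spn{\bG}=\spn{\one_T,\one_{S\setminus T}}$ with $\emptyset\neq T\subsetneq S$.
\end{dfn}

\begin{dfn}
A \emph{$T$-partition} $\pi=(A,B,O,P)$ divides the nodes into four classes, possibly empty, with $T\subseteq A$ and $S\setminus T\subseteq B$. Let $D(\pi)$ be the set of edges leaving $O$. Let $C(\pi)$ be the set of edges from $A$ to $B\cup P$, from $B$ to $A\cup P$, and from $O$ to $P$. Put
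\[
\nu(\pi)=|D(\pi)|+(|C(\pi)|-r)^+.
\]
\end{dfn}

One may think of $A$ and $B$ as two parties, of $P$ as a public board, and of $O$ as an observer who knows everything. An edge from $O$ to $P$ belongs to both $C(\pi)$ and $D(\pi)$.

\begin{thm}\label{thm:block}
Let $f$ be the sum over $\F_q$, and let $\cN$ and $r$ be arbitrary. The minima below are over $T$-partitions.
\begin{enumerate}
\item If $\spn{\bG}=\spn{\one_T}$, then
\[
\Cs=\Cl=\min\Big\{C_{\min},\ \min_{\pi:\,\gamma\in B}\nu(\pi)\Big\}.
\]
\item If $\spn{\bG}=\spn{\one_T,\one_{S\setminus T}}$ with $\emptyset\neq T\subsetneq S$, then
\[
\Cs=\Cl=\min\Big\{C_{\min},\ (C_S-r)^+,\ \min_{\pi:\,\gamma\in A\cup B}\nu(\pi),\ \frac12\min_{\pi:\,\gamma\in P}\nu(\pi)\Big\}.
\]
\end{enumerate}
\end{thm}

Source security with two sources is part 2) with $T=\{\sigma_1\}$. We prove the upper bound first.

\subsection{The upper bound for arbitrary codes}

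\begin{lem}\label{lem:balance}
Let $\pi$ be a $T$-partition with $\gamma\in B\cup P$. Every $(\ell,n)$ code that computes the sum satisfies $H(\one_T\cdot M\mid Y_{C(\pi)})\leq n|D(\pi)|$.
\end{lem}

\begin{pf}
Let $X_A=(X_i)_{i\in T}$ and $X_B=(X_i)_{i\notin T}$. Go through the edges in topological order and keep three lists, which start empty. The list $\Pi$ collects the symbols on $C(\pi)$. The lists $N_A$ and $N_B$ collect the symbols on edges from $O$ to $A$ and from $O$ to $B$. By induction, when an edge is reached, its symbol is a function of
\begin{itemize}
\item $\Pi$, if its tail is in $P$;
\item $(X_A,N_A,\Pi)$, if its tail is in $A$;
\item $(X_B,N_B,\Pi)$, if its tail is in $B$.
\end{itemize}

The quantity $\Phi=I(X_A,N_A;X_B,N_B\mid\Pi)$ starts at $0$. If $Y$ is a function of $(V,\Pi)$, then $I(V;V'|\Pi,Y)=I(V;V'|\Pi)-I(Y;V'|\Pi)$. Hence edges of $C(\pi)$ with tail in $A$ or $B$ do not increase $\Phi$. An edge leaving $O$ adds its symbol to one of the three arguments of $\Phi$, which increases $\Phi$ by at most $n$. So $\Phi\leq n|D(\pi)|$ at the end.

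The partial sum $\one_T\cdot M$ is a function of $X_A$. The sink recovers $\one\cdot M$ and lies in $B\cup P$, so $\one_T\cdot M$ is also a function of $(X_B,N_B,\Pi)$. Therefore $H(\one_T\cdot M\mid\Pi)\leq\Phi$.
\end{pf}

Write $C=C(\pi)$ and choose $W\subseteq C$ with $|W|=\min\{r,|C|\}$. If $\gamma\in B$ and $\one_T\in\spn{\bG}$, an admissible code satisfies
\[
\ell=H(\one_T\cdot M\mid Y_W)\leq H(Y_C\mid Y_W)+H(\one_T\cdot M\mid Y_C)\leq n\,\nu(\pi).
\]
In part 2), the case $\gamma\in A$ is symmetric. If $\gamma\in P$, then $Y_C$ determines the sum, so $Y_C$ and $\one_T\cdot M$ determine $g(M)$. The same estimate then gives $2\ell=H(g(M)\mid Y_W)\leq n\,\nu(\pi)$. Together with (\ref{eq:known}), this proves both upper bounds.

\subsection{Subspace labelings}

The next notion is used for the lower bound and again in Section~\ref{sec:nonlinear}. Here $g$ is any linear security function, and spans are taken over $\K$.

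\begin{dfn}
A \emph{labeling} $U$ assigns a subspace $U_v\subseteq\K^s$ to each node, with $U_{\sigma_i}\subseteq\{\bb:b_i=0\}$ and $U_\gamma\subseteq\spn{\bG}$. An edge from $u$ to $v$ has \emph{cost} $\dim(U_u+U_v)-\dim U_u$. It is \emph{exposed} if $\one\in(U_u+U_v)\setminus U_u$. Let $c(U)$ be the total cost and $\tau(U)$ the number of exposed edges, and put
\[
\nu(U)=c(U)-\min\{r,\tau(U)\}=\max\{c(U)-r,\ c(U)-\tau(U)\}.
\]
\end{dfn}

Exposed edges have positive cost, so $\nu(U)\geq(\tau(U)-r)^+$. We will also use the following observation.

\begin{itemize}
\item[($*$)] If a path starts at a source and its last edge $(u,v)$ has $\one\in U_u+U_v$, then the path contains an exposed edge. Indeed, its first edge with this property is exposed.
\end{itemize}

\begin{lem}\label{lem:linear}
For the sum target, every admissible linear $(\ell,n)$ code and every labeling satisfy $\ell\dim U_\gamma\leq n\,\nu(U)$.
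\end{lem}

\begin{pf}
For a linear code, decodability and security are rank conditions, so we may extend scalars to $\K$. For an input $x=(x_1,\dots,x_s)$ with messages $m_i$, and for $\bb\in\K^s$, let $y_e(\bb)$ be the symbol on $e$ when the input is $(b_1x_1,\dots,b_sx_s)$. It is linear in $x$ and in $\bb$.

Let $W$ consist of $\min\{r,\tau(U)\}$ exposed edges, and let $\mathcal{X}$ be the space of inputs with $y_e(\one)=0$ for all $e\in W$. By security, the map $x\mapsto(\bb\mapsto\bb\cdot m)$ sends $\mathcal{X}$ onto $\Hom(U_\gamma,\K^\ell)$.

For each edge $e=(u,v)$, extend a basis of $U_u$ to one of $U_u+U_v$, using $\one$ as a new vector if $e\in W$. Require $y_e(\bb)=0$ for all new vectors $\bb$. This imposes at most $n\,\nu(U)$ linear conditions on $\mathcal{X}$. By induction in topological order, they force $y_e$ to vanish on $U_u+U_v$ for every edge. At the sink, decodability then gives $\bb\cdot m=0$ for all $\bb\in U_\gamma$. So a surjection onto a space of dimension $\ell\dim U_\gamma$ kills a subspace of codimension at most $n\,\nu(U)$.
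\end{pf}

\subsection{Linear codes that meet the bound}

Let $g$ be a block function and let $R$ be the value claimed in Theorem~\ref{thm:block}. We may assume $R>0$. Since $2R$ is an integer, we can take $n=2t$ and $\ell=2Rt$. Put $E=\spn{\one_T,\one_{S\setminus T}}$ and $E_i=\{\bb\in E:b_i=0\}$.

\textbf{Step 1: a generic code.} Let each edge $e$ leaving a source carry a free vector $y_e=x_e\in\K^n$. For every other edge, and for the sink, put
\[
y_e=\sum_{e'\in\In(\tail(e))}\bA_{e',e}\,y_{e'}\in\K^n,\qquad y_\gamma=\sum_{e'\in\In(\gamma)}\bA_{e',\gamma}\,y_{e'}\in\K^\ell .
\]
Then $y_\gamma=\sum_im_i$, where $m_i$ is a linear function of the vectors leaving $\sigma_i$. Define $y_e(\bb)$ as in Lemma~\ref{lem:linear}, so that $y_\gamma(\bb)=\bb\cdot m$.

Call an edge set $W$ \emph{linked} if there are $|W|$ edge-disjoint paths that start at sources and end with the edges of $W$. We look for matrices with two properties.
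\begin{itemize}
\item[(a)] Each $m_i$ ranges over all of $\K^\ell$.
\item[(b)] For each linked $W$ with $|W|\leq r$, the map $x\mapsto\big((y_e)_{e\in W},\,y_\gamma|_{\spn{\bG}}\big)$ is onto $\K^{n|W|}\times\Hom(\spn{\bG},\K^\ell)$.
\end{itemize}
These are finitely many Zariski-open conditions. A condition that can be met for $t$ can be met for every multiple of $t$, by direct sums. So it suffices to meet each one separately, and a common solution then has entries in some $\F_{q^k}$.

Such a solution gives a linear $(k\ell,kn)$ code over $\F_q$. Source $\sigma_i$ chooses its vectors uniformly subject to $m_i=M_i$, which makes $x$ uniform. The sink obtains the sum, and (b) gives security against linked sets. For an arbitrary $W$, take a smallest edge set $W'$ that meets every path starting at a source and ending with an edge of $W$. Then $|W'|\leq|W|$ and $Y_W$ is a function of $Y_{W'}$. By Menger's theorem $W'$ is linked. Thus the code is admissible.

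Condition (a) can be met for each $i$ by routing, because $\ell\leq nC_{\min}$. It remains to meet (b) for one linked set $W$.

\textbf{Step 2: reduction to labelings.} For each edge introduce an unknown $\eta_e\in\Hom(Q_e,\K^n)$, where $Q_e=E/E_i$ if $e$ leaves $\sigma_i$ and $Q_e=E$ otherwise. Consider the linear map $\Psi$ whose components are
\begin{align*}
&\bB_e\eta_e-\textstyle\sum_{e'\in\In(\tail(e))}\bA_{e',e}\eta_{e'}\in\Hom(E,\K^n)&&\text{for each non-source edge }e,\\
&\bB'_e\eta_e(\one)\in\K^n&&\text{for each }e\in W,\\
&\textstyle\sum_{e'\in\In(\gamma)}\bA_{e',\gamma}\eta_{e'}|_{\spn{\bG}}\in\Hom(\spn{\bG},\K^\ell).
\end{align*}
Suppose $\Psi$ is onto for some matrices. By openness we may take all $\bB_e$ and $\bB'_e$ invertible, and then normalize them to identities. The first group of components now vanishes exactly when $\eta_e(\bb)=y_e(\bb)$ for some input $x$. Hence (b) holds.

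Cut all matrices into $t\times t$ blocks. The transpose of $\Psi$ then has the form in Lemma~\ref{lem:nc}. Its domain consists of two copies of $E$ for each non-source edge, two copies of $\spn{\one}$ for each edge of $W$, and $2R$ copies of $\spn{\bG}$. Its range consists of two copies of each $Q_e$. Each $\phi_j$ is the natural map from a single summand of the domain to a single summand of the range.

Let $V$ be a subspace of the domain. Project it to each summand and add the projections over copies. This gives spaces $U_e\subseteq E$, $\omega_e\subseteq\spn{\one}$ and $U_\gamma\subseteq\spn{\bG}$, where $\omega_e=0$ for $e\notin W$. Let $W_0=\{e:\omega_e\neq0\}$. Then
\[
\dim V\leq2\Big(\sum_{e\text{ non-source}}\dim U_e+|W_0|+R\dim U_\gamma\Big).
\]
Define a labeling by $U_{\sigma_i}=E_i$ and by $U_v=\sum_{e\in\Out(v)}U_e$ at the intermediate nodes. For an edge $e=(u,v)$, the image of $V$ in each copy of $Q_e$ is $U_e+U_v+\omega_e$ if $u$ is not a source, and $(U_u+U_v+\omega_e)/U_u$ if it is. The total image is the direct sum of these spaces. Since $U_e\subseteq U_u$, the hypothesis of Lemma~\ref{lem:nc} follows if
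\begin{equation}\label{eq:delta}
\Delta(U)\triangleq\sum_{e=(u,v)}\big[\dim(U_u+U_v+\omega_e)-\dim U_u\big]-|W_0|-R\dim U_\gamma\geq0
\end{equation}
for every $W_0\subseteq W$ and every labeling by subspaces of $E$ with $U_{\sigma_i}=E_i$.

Let $W_1$ be the set of edges $(u,v)\in W_0$ with $\one\in U_u+U_v$. Then $\Delta(U)=c(U)-|W_1|-R\dim U_\gamma$. Clearly $|W_1|\leq r$. As $W$ is linked, ($*$) gives $|W_1|\leq\tau(U)$. Hence
\begin{equation}\label{eq:deltanu}
\Delta(U)\geq\nu(U)-R\dim U_\gamma .
\end{equation}

\textbf{Step 3: reduction to five labels.} Put $L_A=\spn{\one_{S\setminus T}}$ and $L_B=\spn{\one_T}$. Suppose that $\dim E=2$ and that some nodes carry a line $L\notin\{L_A,L_B,\spn{\one}\}$. No source is among them, and the sink can be among them only if $\spn{\bG}=E$. Relabel all these nodes by $0$ to get $U'$, and by $E$ to get $U''$.

For every subspace $V\neq L$ of $E$ we have $\dim V+\dim E\leq2\dim(L+V)$, and also $\dim0+\dim E=2\dim L$. Applying this to each term of (\ref{eq:delta}) gives $\Delta(U')+\Delta(U'')\leq2\Delta(U)$. So it suffices to prove (\ref{eq:delta}) when all labels lie in $\{0,L_A,L_B,\spn{\one},E\}$. By (\ref{eq:deltanu}), it is enough to show $\nu(U)\geq R\dim U_\gamma$ for such labelings.

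\textbf{Step 4: reduction to partitions.} The case $U_\gamma=0$ is trivial. If $U_\gamma=\spn{\one}$, then by ($*$) the exposed edges form a global cut, so $\nu(U)\geq(C_S-r)^+$. This is at least $R$. In part 2) it is one of the terms. In part 1) we must have $T=S$, and a minimum global cut gives a partition with $O=P=\emptyset$ and $\nu(\pi)=(C_S-r)^+$.

In the remaining cases $\dim E=2$ and $U_\gamma\in\{L_A,L_B,E\}$. Let $A,B,O,P,Q$ be the sets of nodes labeled $L_A,L_B,0,E,\spn{\one}$. The set $Q$ contains neither a source nor the sink. Suppose that $a$ edges enter $Q$ from $O\cup A\cup B$, of which $a_0$ come from $O$. Suppose that $b$ edges go from $Q$ to $A\cup B$ and $z$ edges go from $Q$ to $P$. The edges meeting $Q$ contribute to the pair $(c,\,c-\tau)$ as follows:
\[
\begin{array}{c|ccc}
\text{label on }Q&\spn{\one}&0&E\\\hline
\text{contribution}&(a+b+z,\ b+z)&(b+2z,\ b+z)&(a+a_0,\ a_0)
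\end{array}
\]
Relabel $Q$ by $0$ if $z\leq a$, and by $E$ otherwise. Neither entry increases, so $\nu(U)$ does not increase.

Now $\pi=(A,B,O,P)$ is a $T$-partition. The exposed edges are exactly $C(\pi)$, and $c(U)-\tau(U)=|D(\pi)|$. Thus $\nu(U)=\nu(\pi)$, and $\nu(\pi)\geq R\dim U_\gamma$ by the definition of $R$. This completes the proof of Theorem~\ref{thm:block}.\hfill$\blacksquare$

\section{Nonlinear codes for all other security functions}\label{sec:nonlinear}

\begin{thm}\label{thm:dichotomy}
Let $f$ be the sum of $s$ messages over a finite field $\F_q$, and let $g$ be a nonzero linear security function. Then $\Cs(\cN,f,g,r)=\Cl(\cN,f,g,r)$ for all networks $\cN$ with $s$ sources and all $r$ if and only if $g$ is a block function.
\end{thm}

\begin{cor}
For the sum over any finite field, linear codes are optimal on all networks and at all security levels under source security if and only if $s\leq2$. For a nonzero scalar security function $\sum_i\lambda_ix_i$, this holds if and only if the nonzero $\lambda_i$ are all equal.
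\end{cor}

The ``if'' part of Theorem~\ref{thm:dichotomy} is Theorem~\ref{thm:block}. For the other part, reorder the sources and change the basis of $\spn{\bG}$ so that the first $d$ rows of $\bG$ form an identity matrix. Let $\bg_1,\dots,\bg_d$ be its columns. A function that is not a block function falls under one of two cases.

\textbf{Case 1:} For some $I\subseteq[d]$, the vector $\sum_{j\in I}\bg_j$ has an entry outside $\{0,1\}$.

\textbf{Case 2:} All these vectors have entries in $\{0,1\}$, but $g$ is not a block function.

Propositions~\ref{prop:case1} and \ref{prop:case2} treat the two cases and so complete the proof.

\subsection{Two tools}

We say that a node \emph{hears} a source if the source is joined to it by $r+k$ parallel edges, where $k$ is large enough for the code at hand. By coset coding with fresh keys \cite{OW}, the source can send $kn$ field elements over these edges so that any $r$ of the edges carry noise independent of all payloads and messages. The MDS code needed for this exists once $q^n\geq r+k$, which we arrange by running independent copies of the whole code in parallel. We may therefore ignore these edges when we check security. In a labeling they cost nothing, whatever $k$ is, if the label of the node is contained in that of the source.

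The second tool lets an observer impose an exact joint distribution on independent parties with one short public message.

\begin{lem}\label{lem:cover}
For each $k\geq2$ there is a constant $c_k$ with the following property. Let $\emptyset\ne\Gamma\subseteq\cA_1\times\dots\times\cA_k$, where the $\cA_i$ are finite. Put
\[
N_0=\prod_i|\cA_i|,\qquad \delta=\frac{|\Gamma|}{N_0},\qquad m=\lceil c_k\delta^{-1}\ln(2N_0)\rceil,\qquad N=m|\Gamma|,\qquad \Omega=[2kN^3].
\]
Then there are maps $\varphi_{i,j}:\Omega\to\cA_i$, for $i\in[k]$ and $j\in[m]$, and a map $J:\Omega^k\to[m]$ such that
\[
\big(J,\ (\varphi_{1,J}(w_1),\dots,\varphi_{k,J}(w_k))\big),\qquad J=J(w),
\]
is exactly uniform on $[m]\times\Gamma$ when $w$ is uniform on $\Omega^k$.
\end{lem}

\begin{pf}
Since $N\leq(c_k+1)(2N_0)^2$, a large enough $c_k$ ensures $N\geq4$ and $e^{\delta m}>2|\Omega|^k$. Choose all values $\varphi_{i,j}(\omega)$ independently and uniformly. Call $w\in\Omega^k$ adjacent to $(j,a)\in[m]\times\Gamma$ if $\varphi_{i,j}(w_i)=a_i$ for all $i$.

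For $\mathcal{S}\subseteq[m]\times\Gamma$ of size $\theta N$, let $p(\mathcal{S})$ be the fraction of tuples adjacent to some element of $\mathcal{S}$. Let $\mathcal{S}_j$ be the part of $\mathcal{S}$ with first entry $j$. Then
\[
\mathbb{E}\,p(\mathcal{S})=1-\prod_j\big(1-|\mathcal{S}_j|/N_0\big)\geq1-e^{-\delta m\theta}.
\]
For $\theta=1$, Markov's inequality shows that $p(\mathcal{S})=1$ with probability more than $1/2$.

For $1/N\leq\theta\leq1-1/N$, the concave function $1-e^{-\delta m\theta}-\theta$ is at least $1/(2N)$. At the left end this follows from $\delta m\geq2$ and $N\ge4$, and at the right end from $e^{\delta m/2}\geq2N$. Each of the $k|\Omega|$ independent rows $(\varphi_{i,j}(\omega))_j$ changes $p(\mathcal{S})$ by at most $1/|\Omega|$. McDiarmid's inequality \cite{McD} gives
\[
\Pr\big(p(\mathcal{S})<\theta\big)\leq\exp\big(-|\Omega|/(2kN^2)\big)=e^{-N}.
\]
As $2^Ne^{-N}<1/2$, some choice of the maps has $p(\mathcal{S})\geq|\mathcal{S}|/N$ for every $\mathcal{S}$. By Hall's theorem, each $(j,a)$ can be given $|\Omega|^k/N$ adjacent tuples, with no tuple used twice. This uses every tuple. Set $J(w)=j$ when $w$ is given to $(j,a)$.
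\end{pf}

We also use a standard covering fact, which follows by choosing translates at random. A finite abelian group of order $N$ is covered by at most $(N/|\Delta|)\ln N+1$ translates of any nonempty subset $\Delta$.

\subsection{Case 1: two different nonzero coefficients}

\begin{prop}\label{prop:case1}
In Case 1 there are $\cN$ and $r$ with $\Cl\leq2<\Cs$.
\end{prop}

\begin{pf}
Let $\bb=\sum_{j\in I}\bg_j$ have an entry $\lambda\notin\{0,1\}$. This entry lies in a row of index greater than $d$.

\textbf{Network}: The sink hears every source with $b_i=0$. Divide the other sources into $t\geq2$ groups. The first group is $I$, and each remaining source is a group by itself, the second being one with $b_i=\lambda$. Let $\lambda_j\neq0$ be the value of $\bb$ on group $j$, so that $\lambda_1=1$ and $\lambda_2=\lambda$.

A node $u_j$ hears group $j$ and has three \emph{direct edges} to $\gamma$. A node $o$ hears the first two groups. There is one more node $z$, and there are single edges $e^*=(o,\gamma)$, $e^\circ=(o,z)$, $(z,u_1)$ and $(z,u_2)$. Take $r=3t+1$.

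\textbf{Linear codes}: Label $\sigma_i$ by $\spn{\bb-b_i\one}$ and $u_j$ by $\spn{\bb-\lambda_j\one}$. Put $U_o=0$, $U_z=\spn{\one,\bb}$ and $U_\gamma=\spn{\bb}$. Each direct edge has cost $1$ and is exposed. The edge $e^\circ$ has cost $2$ and is exposed, and $e^*$ has cost $1$. All other edges cost nothing. So $\nu(U)=(3t+3)-r=2$, and Lemma~\ref{lem:linear} gives $\Cl\leq2$.

\textbf{Reduction}: The sources heard by $\gamma$ send their messages to it. The node $u_j$ uses only the sum $N_j$ of its group's messages, together with keys from one source of the group. The keys of $u_1$ and $u_2$ are also sent to $o$.

Given $N_1$, the messages $M_i$ with $i>d$, and all keys, the tuple $(\bg_j\cdot M)_{j\in[d]}$ is uniform subject to $\sum_{j\in I}\bg_j\cdot M=\bb\cdot M$. So it suffices to deliver $\sum_jN_j$ and to protect $\Sigma=\bb\cdot M=\sum_j\lambda_jN_j$.

The node $z$ only forwards the symbol on $e^\circ$. We may thus assume that the wiretapper reads all but one of the $3t+2$ edges consisting of $e^*$, $e^\circ$ and the direct edges. Say that a code \emph{hides} a subspace $V$ if the conditional law of $\Sigma$ given the wiretapper's view is invariant under translation by $V$.

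In both codes below, $u_j$ sends $N_j+Z_j$ on its direct edges. The masks $Z_j$ depend only on keys, $Z_j=0$ for $j>2$, and the sink learns $Z_1+Z_2$ from $e^*$. The vectors $N_j+Z_j$ are then uniform and independent of the keys, and
\begin{equation}\label{eq:mask}
\Sigma=\sum_j\lambda_j(N_j+Z_j)-(Z_1+\lambda Z_2).
\end{equation}

\textbf{A linear $(3,1)$ code}: Let $u_j$ have keys $k_j,k'_j\in\F_q$ for $j=1,2$. The node $o$ sends $y^*=k_1+k_2$ on $e^*$ and $y^\circ=k'_1+k'_2$ on $e^\circ$. Now both $u_1$ and $u_2$ know $k'_1$ and $y^\circ$. With $\bv_1=(1,-1,0)$, $\bv_2=(0,1,-1)$ and $\bv_3=(1,0,0)$, put
\[
Z_1=k_1\bv_1+k'_1\bv_2+y^\circ\bv_3,\qquad Z_2=k_2\bv_1-k'_1\bv_2-y^\circ\bv_3 .
\]
Each direct edge carries one coordinate. We have $Z_1+Z_2=y^*\bv_1$ and
\[
Z_1+\lambda Z_2=\lambda y^*\bv_1+(1-\lambda)(k_1\bv_1+k'_1\bv_2+y^\circ\bv_3),
\]
where $y^*,y^\circ,k_1,k'_1$ are independent and uniform. By (\ref{eq:mask}), the code always hides the plane $\spn{\bv_1,\bv_2}$. This plane contains no unit vector. So the code hides all of $\F_q^3$ if the wiretapper misses $e^\circ$ or a direct edge.

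\textbf{A nonlinear code}: Let $\mathcal{X}\subseteq\F_q^{5k}$ consist of the concatenations of $k$ unit vectors of $\F_q^5$. Then
\[
|\mathcal{X}|=5^k,\qquad |\mathcal{X}+\mathcal{X}|\leq15^k,\qquad |\mathcal{X}+\lambda\mathcal{X}|\geq20^k,
\]
the last because $\lambda\notin\{0,1\}$. Choose $\Lambda$ of size $O(kq^{5k}/20^k)$ with $\Lambda+\mathcal{X}+\lambda\mathcal{X}=\F_q^{5k}$. Put $\cA_1=\Lambda+\mathcal{X}$ and $\cA_2=\mathcal{X}$. Choose $\Gamma\subseteq\cA_1\times\cA_2$ on which $(a_1,a_2)\mapsto a_1+\lambda a_2$ is a bijection onto $\F_q^{5k}$. Lemma~\ref{lem:cover} applies with $m=O(k^2(5/4)^k)$, so
\[
m\,|\cA_1+\cA_2|=O\big(k^3(15/16)^k\big)\,q^{5k}.
\]
Fix $k$ so large that $n_1=\lceil\log_qm\rceil$ and $n_2=\lceil\log_q|\cA_1+\cA_2|\rceil$ satisfy $n_1+n_2<5k$.

Give $u_j$ a uniform key $w_j\in\Omega$ and let $Z_j=\varphi_{j,J}(w_j)$ for $j=1,2$. The node $o$ sends $J$ on $e^\circ$ and $Z_1+Z_2$ on $e^*$, using $n_1$ and $n_2$ field elements. Given $J$, the vector $Z_1+\lambda Z_2$ is uniform.

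Let $n_0=\max\{n_1,n_2\}$. Each unused slot among the $n_0$ slots of $e^\circ$ or $e^*$ supplies one more coordinate of the masks, namely $(k'_1,-k'_1)$ or $(k_1,k_2)$ as above. The masks then have length $5k+2n_0-n_1-n_2\geq2n_0+1$, and we keep $h=2n_0+1\leq3n_0$ coordinates. This is an $(h,n_0)$ code that hides all of $\F_q^h$ if the wiretapper misses $e^*$.

\textbf{Combination}: Run the nonlinear code once and the linear code $h$ times, independently. This handles vectors of length $4h$ in $n=n_0+h$ uses of the network. If the wiretapper misses $e^*$, a fixed subspace $V^*$ of dimension $h+2h$ is hidden. Otherwise the subspace $V'$ of dimension $3h$ that belongs to the linear copies is hidden.

Two subspaces of equal dimension have a common complement. So there is a linear map $\Theta:\F_q^{4h}\to\F_q^{3h}$ that is bijective on both $V^*$ and $V'$. Let each $u_j$ replace its message in $\F_q^{3h}$ by a uniformly random preimage under $\Theta$, and let the sink apply $\Theta$ to the decoded sum. The resulting code is admissible, and its rate is $(6n_0+3)/(3n_0+1)>2$.
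\end{pf}

\subsection{Case 2: three affinely independent types}

\begin{prop}\label{prop:case2}
In Case 2, let $p$ be the characteristic of $\F_q$ and let $h=3p+2$. There are $\cN$ and $r$ with $\Cl\leq3h-\frac12$ and $\Cs\geq3h$.
\end{prop}

\begin{pf}
Here $d\geq2$, since a single vector with entries in $\{0,1\}$ gives a block function. The \emph{type} of a source is the pair of its entries in $\bg_1$ and $\bg_2$. The sources $\sigma_1$ and $\sigma_2$ have types $10$ and $01$. Type $11$ can occur only if $p=2$, since $\bg_1+\bg_2$ has entries in $\{0,1\}$. If $d\geq3$, then $\sigma_3$ has type $00$. If $d=2$, some third type occurs because $g$ is not a block function.

Let $\sigma_*$ be a source of type $00$ if there is one, and call it the \emph{helper}. Otherwise let $\sigma_*$ have type $11$. In that case $p=2$, $d=2$ and $\one\notin\spn{\bG}$.

A vector of $E=\spn{\bg_1,\bg_2,\one}$ is determined by its entries at $\sigma_1,\sigma_2,\sigma_*$, and we write it as $[\cdot,\cdot,\cdot]$. Put
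\[
\bb_1=[1,0,0],\qquad\bb_2=[1,1,0],\qquad\bb_3=[1,0,1].
\]
With a helper these vectors are $\bg_1$, $\bg_1+\bg_2$, $\one-\bg_2$. Without one they are $\one-\bg_2$, $\bg_1+\bg_2$, $\bg_1$. So for each $j$ there is a set $T_j\subseteq S$ such that $\one_{T_j}\in\spn{\bg_1,\bg_2}$ and $\bb_j\in\{\one_{T_j},\one-\one_{T_j}\}$.

\textbf{Network}: For $j=1,2,3$, a node $\mathsf{s}_j$ hears the sources in $T_j$ and a node $\mathsf{t}_j$ hears all other sources. There are $h$ edges from $\mathsf{s}_j$ to $\mathsf{t}_j$ and $h$ edges from $\mathsf{t}_j$ to $\gamma$. Of these two nodes, the one that hears the sources where $\bb_j$ vanishes is \emph{listener} $j$. The sink hears the helper, if there is one.

A \emph{signal} is a single edge from a new node, its producer, to a new node, its repeater. The repeater has one edge to each node that receives the signal. The table lists the signals, with $0\leq k<p$ and $i\in[h]$. For $y_0$, the input $z_0$ means that the producer hears $\sigma_*$. The last two columns are used below.
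\[
\begin{array}{c|c|c|c|c}
\text{signal}&\text{inputs of producer}&\text{listeners}&\text{label of producer}&\text{label of repeater}\\\hline
y_k&\sigma_1,\ z_k&3&\spn{[0,1,k]}&\spn{[0,1,k],\bb_3}\\
v_k&\sigma_1,\ \sigma_2&2&\spn{[0,0,1]}&\spn{[0,0,1],\bb_2}\\
z_{k+1}&y_k,\ v_k&1&\spn{[1,1,k+1]}&\spn{[1,1,k+1],\bb_1}\\
y_p&\sigma_1,\ z_p&1,2&\spn{[0,1,p]}&\spn{\bb_1,\bb_2}\\
x_i&\sigma_1,\ \sigma_2,\ \sigma_*&1,2,3&0&E
\end{array}
\]
The first four rows form the \emph{chain}, which has $3p+1=h-1$ signals. Take $r=4h$.

\textbf{Linear codes}: Label $\sigma_i$ by $\{\bb\in E:b_i=0\}$, $\mathsf{s}_j$ by $\spn{\one-\one_{T_j}}$, $\mathsf{t}_j$ by $\spn{\one_{T_j}}$ and $\gamma$ by $\spn{\bg_1,\bg_2}$. Listener $j$ then has label $\spn{\bb_j}$. Label the other nodes as in the table. The identities
\[
[1,1,k+1]=[0,1,k]+\bb_3=(k+1)[0,0,1]+\bb_2,\qquad[0,1,k+1]=[1,1,k+1]-\bb_1
\]
show that all edges leaving repeaters cost nothing. All edges leaving sources cost nothing as well.

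Every chain signal has cost $1$. For $y_p$ this uses $[0,1,p]=[0,1,0]=\bb_2-\bb_1$, which holds in characteristic $p$. Each $x_i$ has cost $3$ and is exposed. Each of the $6h$ edges leaving the nodes $\mathsf{s}_j$ and $\mathsf{t}_j$ has cost $1$, and the $3h$ edges leaving the nodes $\mathsf{s}_j$ are exposed. So $c(U)=10h-1$ and $\tau(U)\geq4h$. Hence $\nu(U)=6h-1$, and Lemma~\ref{lem:linear} gives $\Cl\leq3h-\frac12$.

\textbf{Keys over another field}: For large $n$, choose a prime $\rho$ with $q^{n-1}<\rho\leq q^n$. Then $\rho\neq p$, and an edge can carry an element of $\F_\rho$. Take independent uniform elements of $\F_\rho$: $a_0,\dots,a_p$ and $a'_0,\dots,a'_{p-1}$ at $\sigma_1$, $c_0,\dots,c_{p-1}$ at $\sigma_2$, and $w$ at $\sigma_*$. The chain sends
\[
y_k=a_k+(c_0+\dots+c_{k-1})+w\quad(0\leq k\leq p),\qquad v_k=a'_k+c_k,\qquad z_{k+1}=y_k+v_k\quad(0\le k<p).
\]
The producer of $y_k$ can do this by replacing the contribution of $\sigma_1$ to $z_k$. Each $x_i$ is the sum of three fresh elements, one from each of $\sigma_1,\sigma_2,\sigma_*$.

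Suppose listener $j$ receives a signal. The part of the signal contributed by the sources where $\bb_j=1$ is then known to both $\mathsf{s}_j$ and $\mathsf{t}_j$. The listener gets it by subtraction, and the other node hears these sources. Let $D_j$ be the span of these parts, viewed as linear forms over $\F_\rho$. The chain supplies the $h$ forms
\[
a_k+w,\quad a'_k+c_k,\quad a_k+a'_k\quad(0\leq k<p),\qquad a_p,\qquad a_p+c_0+\dots+c_{p-1}
\]
in $h$ variables. If they all vanish, then $a_k=c_k=-w$ and $a'_k=w$ for $k<p$, while $a_p=0$ and $pw=0$. Since $\rho\neq p$, the forms are independent. Each $x_i$ supplies three more independent forms. Thus
\begin{equation}\label{eq:D1}
\dim(D_1+D_2+D_3)=4h .
\end{equation}
Any two of $(1,0,0)$, $(1,1,0)$, $(1,0,1)$ together with $(1,1,1)$ form a basis over every field. Using only the forms from the $x_i$, we get for each $\mathcal{J}\subseteq[3]$ with $|\mathcal{J}|\leq2$ that
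\begin{equation}\label{eq:D2}
\textstyle\sum_{j\in\mathcal{J}}D_j\ \text{ has dimension at least $|\mathcal{J}|h$ modulo the span of all signals.}
\end{equation}

\textbf{Pads}: We choose a pad in $D_j$ for each edge from $\mathsf{s}_j$ to $\mathsf{t}_j$. Suppose the wiretapper reads $r_j\leq h$ of these edges, for $j=1,2,3$, and learns $r_0$ signals, where $r_0+r_1+r_2+r_3\leq4h$. By (\ref{eq:D1}) and (\ref{eq:D2}), for every $\mathcal{J}\subseteq[3]$ the space $\sum_{j\in\mathcal{J}}D_j$ has dimension at least $\sum_{j\in\mathcal{J}}r_j$ modulo those signals. By Rado's theorem \cite{Rado}, the pads on the wiretapped edges can be chosen independent modulo those signals.

This independence is guaranteed by the nonvanishing of a nonzero polynomial of degree at most $3h$ in the coordinates of the pads. The number of cases does not depend on $\rho$. So for large $\rho$ one choice of pads works in all cases.

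\textbf{The code}: Split each message into $3h$ blocks of length $n-1$, one block for each edge from some $\mathsf{s}_j$ to $\mathsf{t}_j$. For such a block, $\mathsf{s}_j$ sums over $T_j$, encodes the result injectively in $\F_\rho$, adds the pad and sends it. The node $\mathsf{t}_j$ removes the pad, decodes, and adds the blocks of the other sources. If there is a helper, $\mathsf{t}_j$ also adds a fresh uniform key in $\F_q^{n-1}$, which the helper sends to both $\mathsf{t}_j$ and $\gamma$. The result goes to $\gamma$ on one edge, so the sink obtains the sum.

By the choice of pads, the wiretapped signals and padded values are jointly independent of $M$ and of these fresh keys. With a helper, the edges from the $\mathsf{t}_j$ to $\gamma$ add only independent noise. Without one they reveal at most $\one\cdot M$, which is independent of $g(M)$ because $\one\notin\spn{\bG}$. So the code is admissible. Its rate is $3h(n-1)/n$, and the number of elements sent from each source is $O(n)$. One network therefore serves for all large $n$, and $\Cs\geq3h$.
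\end{pf}

\section{A capacity determined by Kakeya sets}\label{sec:kakeya}

Let $q\geq3$ be a prime power, and index $q$ sources by $a\in\F_q$. Let $\bF$ be a $q\times(q-2)$ matrix such that $\bx\bF=0$ exactly when $\bx=(u+av)_{a\in\F_q}$ for some $u,v\in\F_q$. Thus the target is the syndrome of $\bx$ with respect to the Reed--Solomon code of dimension two. Let $g(\bx)=x_1-x_0$ and $r=2q+1$. For $q=3$ we may take $f(\bx)=x_0+x_1+x_2$.

The network $\cN_q$ has nodes $\sigma_a$ and $u_a$ for $a\in\F_q$, and three more nodes $o$, $z$, $\gamma$. Its edges are:
\begin{itemize}
\item $r+12$ parallel edges from each $\sigma_a$ to $o$, and $r+12$ from each $\sigma_a$ to $u_a$;
\item one edge from $o$ to $z$, and one from $z$ to each $u_a$;
\item two edges from each $u_a$ to $\gamma$.
\end{itemize}

\begin{thm}\label{thm:kakeya}
For every prime power $q\geq3$,
\[
\Cs(\cN_q,f,g,2q+1)=\frac{1}{q\log_q\kappa_q-1}.
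\]
\end{thm}

Put $\beta=q\log_q\kappa_q-1$. For a random tuple $Z=(Z_a)_a$, let $\TC(Z)=\sum_aH(Z_a)-H(Z)$. This is the divergence of its law from the product of its marginals. We first relate this quantity to Kakeya sets.

\begin{lem}\label{lem:line}
Let $(U,V)$ be a random pair in $\F_q^\ell\times\F_q^\ell$ with rational probabilities and with $V$ uniform. Then $Z=(U+aV)_{a\in\F_q}$ satisfies $\TC(Z)\geq\beta\ell$.
\end{lem}

\begin{pf}
Let $t\to\infty$ through multiples of the common denominator of the probabilities. Let $\Gamma$, $\cA_a$ and $\Delta$ be the type classes of length $t$ of $(U,V)$, $Z_a$ and $V$. Their sizes are $q^{tH(Z)+o(t)}$, $q^{tH(Z_a)+o(t)}$ and $q^{t\ell+o(t)}$. We view $\cA_a$ and $\Delta$ as subsets of $\F_q^{t\ell}$. Every $(u,v)\in\Gamma$ has $u+av\in\cA_a$ for all $a$.

By symmetry, each $v\in\Delta$ is paired in $\Gamma$ with exactly $|\Gamma|/|\Delta|$ points $u\in\cA_0$. With positive probability, a random sample of $O(t\,|\cA_0||\Delta|/|\Gamma|)$ points of $\cA_0$ contains such a point for every $v\in\Delta$. Replace $\cA_0$ by such a sample. Then
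\[
\prod_a|\cA_a|\leq q^{t(\TC(Z)+\ell)+o(t)}.
\]
Choose $\Lambda$ of size $q^{o(t)}$ with $\Delta+\Lambda=\F_q^{t\ell}$, and put $\cA'_a=\cA_a+a\Lambda$. The same bound holds for $\prod_a|\cA'_a|$. Now every $v\in\F_q^{t\ell}$ has a point $u$ with $u+av\in\cA'_a$ for all $a$.

Consider the set
\[
\cK=\bigcup_{a\in\F_q}\ \prod_{c\in\F_q}\cA'_{a+c}\ \subseteq\ \F_q^{qt\ell}.
\]
Given a direction $(v_c)_{c\in\F_q}$, choose a point $u_c$ as above for each $v_c$. The line $a\mapsto(u_c+(a+c)v_c)_c$ lies in $\cK$. So $\cK$ is a Kakeya set, and
\[
\kappa_q^{\,qt\ell}\leq|\cK|\leq q^{t(\TC(Z)+\ell)+o(t)}.
\]
Take logarithms, divide by $t$, and let $t\to\infty$.
\end{pf}

\medskip
\noindent{\it Proof of Theorem~\ref{thm:kakeya}:}

\textbf{Upper bound}: Take an admissible $(\ell,n)$ code. Let $W$ consist of the edge $(o,z)$ and the $2q$ edges entering $\gamma$. Let $Y_\circ$ be the symbol on $(o,z)$, and let $Y_a$ be the pair of symbols leaving $u_a$. As $Y_a$ is a function of $X_a$ and $Y_\circ$,
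\[
H(X_a\mid Y_W)\leq H(X_a\mid Y_\circ,Y_a)\leq H(X_a)-H(Y_a\mid Y_\circ).
\]
For $X=(X_a)_a$, independence gives
\[
H(X\mid Y_W)=\sum_aH(X_a)-H(Y_W)\geq\sum_a\big[H(X_a)-H(Y_a\mid Y_\circ)\big]-H(Y_\circ).
\]
Hence $\sum_aH(X_a|Y_W)-H(X|Y_W)\leq n$. By data processing for divergence, the same bound holds with $M_a$ in place of $X_a$. So $\TC(M)\leq n$ under the conditional law given some value of $Y_W$.

This conditional law has rational probabilities. Under it $f(M)$ is constant, because $Y_W$ includes everything that the sink receives. Thus $M_a=m_a+U+aV$ for fixed vectors $m_a$ and a random pair $(U,V)$. The vector $V=g(M)-(m_1-m_0)$ is uniform by security. Lemma~\ref{lem:line} gives $n\geq\beta\ell$.

\textbf{Lower bound}: Let $\cK\subseteq\F_q^\ell$ be a smallest Kakeya set. For each $v\in\F_q^\ell$ choose one tuple $(u+av)_a\in\cK^q$, and let $\Gamma$ be the set of these $q^\ell$ tuples. Apply Lemma~\ref{lem:cover} with all $\cA_a=\cK$. Here $\delta^{-1}=|\cK|^q/q^\ell$, so
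\[
n\triangleq\lceil\log_qm\rceil=\beta\ell+o(\ell).
\]
Since $\cK-\cK=\F_q^\ell$, we have $m\geq\delta^{-1}\geq q^{\ell/2}$, and so $\ell\leq2n$. It follows that $|\Omega|=2q(mq^\ell)^3\leq q^{10n}$ for large $\ell$.

Source $\sigma_a$ draws $w_a$ uniformly from $\Omega$. By coset coding, it sends $w_a$ to $o$ and $(M_a,w_a)$ to $u_a$. Each of these has at most $12n$ field elements, so it fits. The node $o$ sends $J(w)$ to $z$, which forwards it. The node $u_a$ computes $Z_a=\varphi_{a,J}(w_a)$ and sends $M_a+Z_a$ on its two edges. Since $Z\in\Gamma$, we have $f(Z)=0$, and the sink obtains $f(M+Z)=f(M)$.

Apart from independent noise, the wiretapper sees at most $J$ and $M+Z$. The tuple $M+Z$ is uniform and independent of $(J,Z)$. The direction $g(Z)$ is uniform and independent of $J$. Hence $g(M)=g(M+Z)-g(Z)$ is independent of $(J,M+Z)$. The code is admissible, and its rate tends to $1/\beta$.\hfill$\blacksquare$

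\medskip
Every bound on $\kappa_q$ is therefore a bound on this capacity, and conversely. For example, the bound of \cite{DKSS} gives a converse that rests on the polynomial method. For the smallest instance we obtain the following.

\begin{cor}
Over $\F_3$, let $f=x_0+x_1+x_2$, $g=x_1-x_0$ and $r=7$. The nine-node network $\cN_3$ satisfies
\[
\Cl\leq1,\qquad 1.354<\frac{1}{2-2\log_32}\leq\Cs\leq\frac{11}{7}.
\]
\end{cor}

\begin{pf}
Let $\bg=(-1,1,0)$. Label $\sigma_a$ and $u_a$ by $\spn{\bg-g_a\one}$, and put $U_o=0$, $U_z=\spn{\one,\bg}$ and $U_\gamma=\spn{\bg}$. Then $c(U)=6$ and $\tau(U)=5$, so Lemma~\ref{lem:linear} gives $\Cl\leq1$.

The lower bound on $\Cs$ comes from $\kappa_3\leq3/2^{2/3}$. For the upper bound we use a theorem of Katz and Tao \cite{KT}. If a set of pairs $(x,y)$ in an abelian group has at most $N$ values of each of $x$, $y$ and $x+y$, then it has at most $N^{11/6}$ values of $x-y$. Over $\F_3$, the sum of two points of a line is the negative of the third point. Hence $3^n\leq k_3(n)^{11/6}$, which gives $\beta\geq7/11$.
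\end{pf}

\section{Conclusion}\label{sec:conclusion}

For the sum target, we have identified the linear security functions for which linear codes are always optimal, and we have found the capacity of every network for those functions. For each remaining security function, nonlinear codes are strictly better on some network. We have also shown that a capacity formula for all vector linear instances would determine the growth rate of Kakeya sets over every finite field of order at least three.

Three problems remain. First, we give no general capacity formula for security functions that are not block functions. Theorem~\ref{thm:kakeya} shows that such a formula would determine $\kappa_3$, even for three sources. Second, our classification covers only scalar linear targets, and targets of higher rank are not treated. Third, the gaps in Propositions~\ref{prop:case1} and \ref{prop:case2} are small, and we do not know the largest ratio $\Cs/\Cl$ for a given security function.

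\begin{thebibliography}{99}

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.

\bibitem{AFKZ} R. Appuswamy, M. Franceschetti, N. Karamchandani, and K. Zeger, ``Network coding for computing: Cut-set bounds,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 2, 2011.

\bibitem{BGY} Y. Bai, X. Guang, and R. W. Yeung, ``Secure network function computation for linear functions, Part II: Target-function security,'' arXiv:2504.17514, 2025.

\bibitem{CaiYeung} N. Cai and R. W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 1, 2011.

\bibitem{DFZ} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 8, 2005.

\bibitem{DKSS} Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol. 42, no. 6, 2013.

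\bibitem{FR} M. Fortin and C. Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' \emph{S\'em. Lothar. Combin.}, vol. 52, Art. B52f, 2004.

\bibitem{GR} B. Green and I. Z. Ruzsa, ``On the arithmetic Kakeya conjecture of Katz and Tao,'' \emph{Period. Math. Hungar.}, vol. 78, 2019.

\bibitem{GBY} X. Guang, Y. Bai, and R. W. Yeung, ``Secure network function computation for linear functions---Part I: Source security,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 1, 2024.

\bibitem{HH} M. Hamada and H. Hirai, ``Computing the nc-rank via discrete convex optimization on CAT(0) spaces,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 5, no. 3, 2021.

\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.

\bibitem{HW} A. P. Hekstra and F. M. J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, 1989.

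\bibitem{HRY} F. Hennecart, G. Robert, and A. Yudin, ``On the number of sums and differences,'' \emph{Ast\'erisque}, vol. 258, 1999.

\bibitem{IQS} G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, ``Non-commutative Edmonds' problem and matrix semi-invariants,'' \emph{Comput. Complexity}, vol. 26, 2017.

\bibitem{KT} N. H. Katz and T. Tao, ``Bounds on arithmetic projections, and applications to the Kakeya conjecture,'' \emph{Math. Res. Lett.}, vol. 6, 1999.

\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, no. 5, 2003.

\bibitem{KLSS} S. Kopparty, V. F. Lev, S. Saraf, and M. Sudan, ``Kakeya-type sets in finite vector spaces,'' \emph{J. Algebraic Combin.}, vol. 34, 2011; arXiv:1003.3736.

\bibitem{Maurer} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.

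\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.

\bibitem{OW} L. H. Ozarow and A. D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol. 63, no. 10, 1984.

\bibitem{Rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, 1942.

\bibitem{XCG} M. Xu, Q. Chen, and G. Ge, ``Network function computation with vector linear target function and security function,'' arXiv:2602.07316, 2026.

\bibitem{XGL} M. Xu, G. Ge, and M. Liu, ``Network function computation with different secure conditions,'' arXiv:2206.05468, 2022.

\bibitem{ZF} Q. Zhou and F.-W. Fu, ``Secure network function computation for general target and security functions,'' arXiv:2604.01051, 2026.

\end{thebibliography}
\end{document}
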